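# Chebyshev Systems Whose Nonnegative Functions Form a Sum-of-Squares Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Chebyshev systems of at least three continuous functions, on a compact interval or a circle, whose nonnegative functions form the sum-of-squares cone of a finite dimensional general algebra. This happens exactly when the system lies on an algebraic curve, possibly singular or reducible, and its sign-changing functions obey explicit bounds on their nonreal zeros. It also happens exactly when the moment cone is a hyperbolicity cone, so the generalized Lax conjecture holds for the moment cones of these systems. Our construction gives a Hermitian linear matrix inequality of the least possible order. As an application, three or more real exponentials on a compact interval have a sum-of-squares cone if and only if their exponents are in arithmetic progression. We also obtain new sum-of-squares cones from orthogonal polynomials.

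## 1 Introduction

Let $I$ be a compact interval or a circle. Let $U$ be a space of continuous real functions on $I$, of dimension $n+1\ge3$, in which no nonzero function has more than $n$ zeros. We call $U$ a *Chebyshev system* and write $\mathcal P$ for its cone of nonnegative functions. In the terminology of Papp and Alizadeh [13], $\mathcal P$ is a *sum-of-squares (SOS) cone* if
$$\mathcal P=\Sigma_\diamond=\Big\{\sum_i a_i\diamond a_i \;\Big|\; a_i\in A\Big\}$$
for some finite dimensional real space $A$ and some symmetric bilinear map $\diamond\colon A\times A\to U$. This notion includes the weighted sums of squares in the Lukács–Markov theorem and the squared functional systems of Nesterov [11].

Several Chebyshev systems are shown to have SOS cones in [13, Section 6.3]. In each case a weight and a change of variable reduce the system to ordinary polynomials. We ask for the complete list: *which Chebyshev systems have an SOS cone?*

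The answer is Theorem 4. On the circle it says that the system must come from an algebraic curve, and that every function in $U$ that changes sign must have fewer than $n$ nonreal zeros on that curve. On an interval the same count is made in the subspaces of functions that vanish at prescribed endpoints. We assume no smoothness of the functions. Section 5 draws three consequences.

1. (Exponentials.) The system $e^{\lambda_0t},\dots,e^{\lambda_nt}$ on a compact interval has an SOS cone only for equally spaced exponents.
2. (Orthogonal polynomials.) Consecutive orthogonal polynomials $p_g,\dots,p_{g+n}$ of a compactly supported measure have an SOS cone on each compact interval that misses the convex hull of the support. For $g\geq1$ this cone is not isomorphic to the classical ones.
3. (Topology.) If $n\ge4$ and $\mathcal P$ is an SOS cone, then each component of the curve is the double of a planar domain. For odd $n$ this refers to the curve projected from an endpoint.

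We now describe earlier work. Scheiderer [14] proved that the closed convex hull of a one dimensional semialgebraic set has a semidefinite representation with auxiliary variables. Averkov and Scheiderer [3] made this explicit for monomial curves. The SOS property is stronger, since it asks for a description of the moment cone without auxiliary variables. Such a description forces the moment cone to be a hyperbolicity cone. The converse for arbitrary cones is the generalized Lax conjecture, which holds in dimension three [6] and was recently disproved in general [12].

The closest results concern secant varieties of curves. Kummer and Sinn [9] related their hyperbolicity to bounds on nonreal zeros, constructed examples on M-curves, and found definite determinantal representations for elliptic normal curves. Agostini, Kummer and Park [1] used higher Szegő kernels to obtain determinantal representations for smooth curves in sufficiently ample embeddings, together with conditions for definiteness. We take the zero count from [9] and the form of the kernel from [1]. The use of Cauchy kernels and of traces along real fibered maps follows [15] and [8].

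The curve of a Chebyshev system can be singular or reducible, and its points can satisfy unexpected linear relations. Our new step is to show that the zero count itself restricts these relations (Lemma 6). The restriction is strong enough to yield a trace formula with no smoothness or ampleness hypothesis (Lemma 8).

## 2 Preliminaries

### 2.1 Moment cones

Let $\delta_t\in U^*$ be evaluation at $t$. The *moment cone* $\mathcal M$ is the conic hull of the $\delta_t$.

**Proposition 1** ([7, Chapters II and VI]). *The space $U$ contains a strictly positive function, and $\mathcal M=\mathcal P^*$ is a proper cone. A point lies on $\partial\mathcal M$ if and only if it is a positive combination of evaluations at $i$ interior points and $j$ endpoints with $2i+j\le n$. A boundary point has no other representation as a positive combination of evaluations. On the circle, $n$ is even.*

Call a set $E$ of endpoints *admissible* if $n-|E|$ is even. Put
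$$k_E=(n-|E|)/2,\qquad U_E=\{u\in U\mid u|_E=0\},$$
so that $\dim U_E=2k_E+1$. On the circle only $E=\emptyset$ occurs. Proposition 1 gives
$$\partial\mathcal M=\bigcup_{E\text{ admissible}}\Big\{\sum_{x\in E}b_x\delta_x+\sum_{i=1}^{k_E}c_i\delta_{t_i}\;\Big|\; b_x,c_i\ge0,\ t_i\in I\Big\}.\tag{1}$$

A *pencil* is a real linear map $\Lambda$ into the Hermitian matrices of some order. If $\mathcal P$ is an SOS cone, then $\mathcal M=\{y\mid\Lambda(y)\succcurlyeq0\}$ for a pencil $\Lambda$ [13, Theorem 2].

Conversely, suppose that $\mathcal M$ has such a description. After removing the common kernel, we have $\Lambda(e)\succ0$ for $e\in\operatorname{int}\mathcal M$. Define $\diamond$ by $y(a\diamond a')=\operatorname{Re}a^*\Lambda(y)a'$. The cone $\Sigma_\diamond$ is generated by the compact set of squares with $e(a\diamond a)=1$. It is therefore closed, and equals $\mathcal M^*=\mathcal P$.

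A real form $h$ is *hyperbolic* with respect to $e$ if $h(e)\ne0$ and $\lambda\mapsto h(y-\lambda e)$ has only real roots for every real $y$. Its *hyperbolicity cone* consists of the $y$ for which these roots are nonnegative. This cone is semialgebraic, and $h$ vanishes on its boundary. Moreover, $h(y+ie')\neq0$ whenever $y$ is real and $e'$ is an interior point [4].

### 2.2 Real curves

Let $W$ be a real space of dimension $2k+1\ge3$. A *spanning real curve* is a reduced curve $C\subset\mathbb P(W^*_{\mathbb C})$ each of whose irreducible components is invariant under conjugation and lies in no hyperplane. Its normalization $X$ is a finite union of compact Riemann surfaces, with a conjugation $z\mapsto\bar z$.

We write $\gamma$ for a local nonvanishing holomorphic lift of $X\to C$ to $W^*_{\mathbb C}$. For $w\in W_{\mathbb C}$ we put $w(z)=\langle\gamma(z),w\rangle$. Zeros of $w$ on $X$ are always counted with multiplicity.

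**Lemma 2.** *Let $\Pi$ be a proper subspace of $W^*_{\mathbb C}$. Then $\gamma(z)\notin\Pi$ for all but finitely many $z$. If $\operatorname{codim}\Pi\ge2$, then $\gamma(z)$ and $\gamma'(z)$ are independent modulo $\Pi$ for all but finitely many $z$.*

*Proof.* A nonzero $w\in\Pi^\perp$ vanishes identically on no component. The ratio of two independent elements of $\Pi^\perp$ is therefore nonconstant on each component, and their Wronskian has finitely many zeros. □

Call $w$ *general* if its zeros are simple and any $2k$ or fewer of them have linearly independent images under $\gamma$. The next lemma is the general position theorem [2, Chapter III]. We include a proof because $C$ may be reducible.

**Lemma 3.** *The general elements are dense in $W_{\mathbb C}$, and the real ones are dense in $W$.*

*Proof.* On a Zariski open set of $w$, the zeros are simple and have distinct images in $C$. On a small ball in this set they are holomorphic functions $p_i(w)$. A proper analytic subset of the ball contains no open set of real points. So it suffices to show that no $2k$ or fewer of the $\gamma(p_i)$ are dependent on the whole ball.

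Otherwise let $p_0,\dots,p_l$ be a minimal such family, so that $2\le l\le2k-1$. On a smaller ball all proper subfamilies are independent, and $\sum c_i\gamma(p_i)=0$ with nonvanishing holomorphic $c_i$. The derivative of $p_i$ in the direction $u$ is $-u(p_i)/w'(p_i)$. Hence
$$\sum_i c_iu(p_i)\,\frac{\gamma'(p_i)}{w'(p_i)}\in\operatorname{Span}\{\gamma(p_1),\dots,\gamma(p_l)\}.$$
As $u$ varies, $(c_iu(p_i))_i$ runs over all vectors with sum zero. So the $l+2\le2k+1$ vectors $\gamma(p_1),\dots,\gamma(p_l),\gamma'(p_1),\gamma'(p_2)$ are dependent. The map $w\mapsto(p_1,\dots,p_l)$ is a submersion, so this dependence holds on an open subset of $X^l$. Repeated use of Lemma 2 shows that this is impossible. □

### 2.3 Algebraic Chebyshev systems

We call $U$ *algebraic* if the points $[\delta_t]$, $t\in I$, lie on an algebraic curve in $\mathbb P(U^*_{\mathbb C})$. The curve may be reducible.

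Suppose that $U$ is algebraic, and let $E$ be admissible with $k_E\geq1$. Any $2k_E+1$ of the functionals $\delta_t|_{U_E}$, $t\in I\setminus E$, are independent. So $t\mapsto[\delta_t|_{U_E}]$ is continuous and injective on $I\setminus E$. Let $C_E$ be the Zariski closure of its image.

All but finitely many $t$ have a neighborhood that maps onto an arc of smooth real points of $C_E$, and these arcs are Zariski dense. Each component thus contains such an arc, and $C_E$ is a spanning real curve. We denote its normalization by $X_E$.

## 3 Characterization of SOS Chebyshev Systems

**Theorem 4.** *Let $U$ be a Chebyshev system of dimension $n+1\ge3$ on a compact interval or a circle. The following are equivalent.*

*i. $\mathcal P$ is an SOS cone.*

*ii. $\mathcal M$ is a hyperbolicity cone.*

*iii. $U$ is algebraic, and for every admissible $E$ with $k_E\ge1$, every $w\in U_E$ that takes both signs on $I$ has fewer than $n-|E|$ nonreal zeros on $X_E$.*

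The algebra in *i* comes from the next theorem, which is proved in Section 4.

**Theorem 5.** *Let $W$, $C$ and $X$ be as in Section 2.2, and let $\Omega\subset W^*$ be a nonempty open convex cone. Assume that*

**(Z)** *every nonzero $w\in W$ annihilated by some $e\in\Omega$ has fewer than $2k$ nonreal zeros on $X$.*

*Let $X_1,\dots,X_k$ be components of $X$, not necessarily distinct. Then there is a pencil $\Lambda$ on $W^*$ that is positive semidefinite on $\Omega$ and has the following property. For every real $(x_1,\dots,x_k)\in X_1\times\dots\times X_k$ outside a proper algebraic subset, some nonzero linear form $a^*\Lambda(\cdot)a$ vanishes at $\gamma(x_1),\dots,\gamma(x_k)$.*

*Proof of Theorem 4.* To see that *i* implies *ii*, take a pencil that describes $\mathcal M$ and is definite on its interior. Its determinant is hyperbolic, with cone $\mathcal M$.

Assume *ii*, and let $h$ be the hyperbolic form. Choose a strictly positive $u_+\in U$. By Proposition 1, the points $\delta_t/u_+(t)$ are exactly the extreme points of a base of $\mathcal M$. They form a semialgebraic set homeomorphic to $I$, hence of dimension one. So $U$ is algebraic.

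Fix $E$, and put $W=U_E$ and $k=k_E\geq1$. By (1), $h$ vanishes on the complex span of the $\delta_x$, $x\in E$, and any $k$ further evaluations. Every component of $X_E$ contains an arc coming from $I$. The identity theorem therefore gives
$$h(y)=0\quad\text{if }y\in U^*_{\mathbb C}\text{ and }y|_W\in\operatorname{Span}\{\gamma(z_1),\dots,\gamma(z_k)\},\quad z_i\in X_E.\tag{2}$$

Suppose that $w\in W$ takes both signs and has at least $2k$ nonreal zeros. Both conditions are open, so by Lemma 3 we may assume that $w$ is general. Choose distinct nonreal zeros $z_1,\bar z_1,\dots,z_k,\bar z_k$. The real and imaginary parts of the $\gamma(z_i)$ span the hyperplane $w^\perp\subset W^*$.

Since $w$ takes both signs, $e(w)=0$ for some $e\in\operatorname{int}\mathcal M$. Thus $e|_W=\operatorname{Im}\ell$ for some $\ell=\sum c_i\gamma(z_i)$. Take a real $y$ with $y|_W=\operatorname{Re}\ell$. Then (2) gives $h(y+ie)=0$, which is impossible. This proves *iii*.

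Finally, assume *iii*. For each admissible $E$ with $k_E\geq1$, let $\Omega$ be the image of $\operatorname{int}\mathcal M$ in $U_E^*$. A nonzero function annihilated by an interior point of $\mathcal M$ takes both signs, so (Z) holds. Theorem 5 gives a pencil for each unordered choice of $k_E$ components of $X_E$. If $k_E=0$, then $U_E$ is spanned by a nonnegative function $w$, and we use the pencil $y(w)$ of order one.

Let $\mathcal M'\subset U^*$ be the cone on which all these pencils are positive semidefinite. Then $\mathcal M\subseteq\mathcal M'$. By (1) and Theorem 5, each point of a dense subset of $\partial\mathcal M$ is a zero of a nonzero linear form that is nonnegative on $\mathcal M'$. Hence $\partial\mathcal M\subseteq\partial\mathcal M'$. A segment from $\operatorname{int}\mathcal M$ to a point of $\mathcal M'\setminus\mathcal M$ would cross $\partial\mathcal M$ in the interior of $\mathcal M'$. So $\mathcal M=\mathcal M'$, and *i* follows from Section 2.1. □

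## 4 Building the Algebra from the Curve

We work under the hypotheses of Theorem 5. Some nonzero $w\in W$ vanishes at any $k$ given conjugate pairs, so $0\notin\Omega$. Call $e\in\Omega$ *ordinary* if $[e]\notin C$. Such points are dense in $\Omega$.

For ordinary $e$ put $V=\{w\in W\mid e(w)=0\}$. This space has dimension $2k$ and no common zero on $X$. Each of its nonzero elements has at most $2k-2$ nonreal zeros.

### 4.1 Interpolation

A *jet along* an effective divisor $\sum\nu_xx$ is a choice of Taylor coefficients of orders less than $\nu_x$ at each $x$.

**Lemma 6.** *Let $D=\sum m_xx$ be an effective divisor of degree $k$, and let $T$ be the set of real points in its support. Every jet along $D+\bar D$ whose values on $T$ are zero is the jet of an element of $V_{\mathbb C}$.*

*Proof.* Split $T=T_0\sqcup T_1$ so that the evaluations on $V$ at the points of $T_0$ form a basis of the span of those at $T$. We claim that no nonzero $w\in V_{\mathbb C}$ vanishes along the divisor $D+\bar D+T_1$.

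This divisor is invariant under conjugation, so we may assume that $w$ is real. At $x\in T$ use a real coordinate $t$ and a real lift, and write $w=c_xt^{\nu}+\cdots$ with $c_x\neq0$. Then $\nu\ge2m_x$, with strict inequality for $x\in T_1$. Choose $u\in V$ that has no zero on $T$ and satisfies $c_xu(x)>0$ on $T_0$.

For small $\epsilon>0$, the function $w+\epsilon u$ has $\nu$ zeros near $x$. If $\nu$ is odd, exactly one of them is real. If $\nu$ is even, at most two are real, and none is real when $x\in T_0$. In every case at least $2m_x$ are nonreal. The nonreal zeros of $w$ also persist. So $w+\epsilon u$ has at least $2k$ nonreal zeros, contrary to (Z). This proves the claim.

It follows that the elements of $V_{\mathbb C}$ vanishing along $D+\bar D$ form a space of dimension at most $|T_1|$. Those vanishing on $T$ form a space of dimension $2k-|T_0|$. Their jets therefore span a space of dimension at least $2k-|T|$. This is the dimension of the space of all jets with zero values on $T$. □

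### 4.2 The kernel

Fix one ordinary point and $k-1$ distinct conjugate pairs of nonreal points. Choose independent $w_1,w_2\in V$ that vanish at these pairs, and put $f=w_1/w_2$. We use this same $f$ for all $e$.

By (Z), a nonzero real combination of $w_1$ and $w_2$ has simple zeros at the chosen pairs and no other nonreal zeros. So $f$ is nonconstant on each component, and $f^{-1}(\mathbb R\cup\{\infty\})=X(\mathbb R)$. In particular $f$ is unramified at real points.

Let $d$ be the total degree of $f$, and let $Q$ be its divisor of poles. The ramification divisor is $R+\bar R$, with $R$ supported in $X^+=\{\operatorname{Im}f>0\}$. Thus
$$\operatorname{div}(df)=R+\bar R-2Q.$$
Let $\mathcal L(R)$ be the space of meromorphic functions with poles bounded by $R$. The Riemann–Hurwitz formula and Riemann's inequality, applied on each component, give $\dim\mathcal L(R)\ge d$.

Write $b^\#(z)=\overline{b(\bar z)}$. For $a,b\in\mathcal L(R)$, the product $ab^\#$ has a pole of order at most $m-1$ at a point of ramification index $m$. Hence $\sum_{f(z)=\tau}a(z)b^\#(z)$ has no poles as a function of $\tau$, and is constant. Evaluation at real $\tau$ shows that this constant is a positive definite Hermitian inner product.

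Choose orthonormal $a_1,\dots,a_d\in\mathcal L(R)$, and put
$$\kappa(z,z')=\sum_j a_j(z)a_j^\#(z'),\qquad S(z,z')=\frac{\kappa(z,z')}{f(z')-f(z)}.$$
On an unramified fiber of $f$, the square matrices $[a_j(z)]$ and $[a_j^\#(z)]^\top$ are inverse to each other. So for $z,z'$ in such a fiber, $\kappa(z,z')$ is $1$ if $z=z'$ and $0$ otherwise.

From now on, let $\gamma$ be the meromorphic lift normalized by $\langle\gamma,w_2\rangle=1$. Obtain $X^\circ$ from $X$ by deleting the poles of $\gamma$ and $f$ and all fibers of $f$ that contain a ramification point. For $z'\in X^\circ$ we have
$$\operatorname{div}S(\cdot,z')\ge Q-R-z',\qquad\operatorname{div}S(z',\cdot)\ge Q-\bar R-z',\tag{3}$$
where a function is allowed to vanish identically on a component. The bivector
$$\eta(z,z')=S(z,z')\,\gamma(z)\wedge\gamma(z')$$
is holomorphic on $X^\circ\times X^\circ$. It satisfies $\overline{\eta(z,z')}=\eta(\bar z',\bar z)$ and $\eta(z,z)=\gamma(z)\wedge\dot\gamma(z)$, where $\dot\gamma=d\gamma/df$.

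Let $\mathcal D$ be the set of divisors $z_1+\dots+z_k$ with $z_i\in X_i$. It is a product of symmetric powers of curves, hence a connected projective manifold. Let $\mathcal D^\circ$ consist of the sums of distinct points of $X^\circ$. Identify $\bigwedge^{2k+1}W^*$ with $\mathbb R$. For $y\in W^*$ and $D=\sum z_i$, $D'=\sum z_i'$ in $\mathcal D^\circ$, define
$$K_y(D,D')=\sum_{\sigma\in\mathfrak S_k}y\wedge\eta(z_1,z'_{\sigma(1)})\wedge\dots\wedge\eta(z_k,z'_{\sigma(k)}).\tag{4}$$
Then $\overline{K_y(D,D')}=K_y(\bar D',\bar D)$. For disjoint $D$ and $D'$,
$$K_y(D,D')=\Big(y\wedge\bigwedge_i\big(\gamma(z_i)\wedge\gamma(z_i')\big)\Big)\det[S(z_i,z_j')].\tag{5}$$
When $D=D'$, every term of (4) with $\sigma\ne\mathrm{id}$ repeats a vector. Hence
$$K_y(D,D)=G_y(D):=y\wedge\bigwedge_i\big(\gamma(z_i)\wedge\dot\gamma(z_i)\big).$$
By Lemma 2, $G_y$ is not identically zero when $y\ne0$.

**Lemma 7.** *There is a sign $\varepsilon$ such that $\varepsilon K_e(D,\bar D)\ge0$ for all $e\in\Omega$ and $D\in\mathcal D^\circ$.*

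*Proof.* By continuity we may assume that $z_1,\bar z_1,\dots,z_k,\bar z_k$ are distinct. For all such points of $X$, condition (Z) gives
$$F_e(z)=e\wedge\bigwedge_i\big(\operatorname{Re}\gamma(z_i)\wedge\operatorname{Im}\gamma(z_i)\big)\neq0.\tag{6}$$
Here any nonzero lifts may be used, and the sign does not depend on them.

Each $X_i\cap X^+$ is connected, being the interior of the quotient of $X_i$ by conjugation. Removing diagonals from the product of these sets leaves it connected. So $F_e(z)$ has a fixed sign $\varepsilon$ when $e\in\Omega$ and all $z_i$ lie in $X^+$. If exactly $l$ of the $z_i$ lie outside $X^+$, its sign is $(-1)^l\varepsilon$.

Since $\gamma\wedge\bar\gamma=-2i\operatorname{Re}\gamma\wedge\operatorname{Im}\gamma$, formula (5) gives
$$K_e(D,\bar D)=F_e(z)\det\Big[\frac{2i\,\kappa(z_p,\bar z_q)}{f(z_p)-\overline{f(z_q)}}\Big]_{p,q}.$$
The matrix $[\kappa(z_p,\bar z_q)]$ is positive semidefinite. The kernel $2i/(\zeta-\bar\zeta')$ is positive semidefinite on the upper half-plane and negative semidefinite on the lower one. By the Schur product theorem, the displayed Hermitian matrix has a positive semidefinite principal block of order $k-l$ and a complementary negative semidefinite block. Perturbing both blocks to be definite and taking a Schur complement shows that its determinant is zero or has sign $(-1)^l$. □

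### 4.3 The trace formula

Fix an ordinary $e$, and put $N=W^*_{\mathbb C}/\mathbb Ce=V_{\mathbb C}^*$. Let $Y$ be the set of pairs $(D,\ell)$ such that $D=\sum z_i\in\mathcal D^\circ$, $G_e(D)\ne0$, and $\ell=\sum c_i\gamma(z_i)$ with all $c_i\neq0$. This is an irreducible variety of dimension $2k$.

Let $\pi\colon Y\to N$ send $(D,\ell)$ to the class of $\ell$. For a suitable constant volume form $dv$ on $N$,
$$\pi^*dv=G_e(D)\bigwedge_i\big(c_i\,dc_i\wedge df(z_i)\big).\tag{7}$$
So $\pi$ is a covering, of some finite degree $r$, over a nonempty Zariski open set $N^\circ\subset N$. Write $(D_j,\ell_j)$, $j=1,\dots,r$, for the points over $v\in N^\circ$. The $D_j$ are distinct, because $D_j$ and $v$ determine $\ell_j$.

**Lemma 8.** *For all $D',D''\in\mathcal D^\circ$ and $v\in N^\circ$,*
$$K_e(D',D'')=\sum_{j=1}^r\frac{K_e(D',D_j)\,K_e(D_j,D'')}{G_e(D_j)}.\tag{8}$$

*Proof.* The right side is the trace $\Psi(v)$, under $\pi$, of the rational function
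$$\psi(D)=K_e(D',D)K_e(D,D'')/G_e(D).$$
Steps 1 to 3 show that $\Psi$ is constant, and Step 4 identifies the constant.

*Step 1: reduction to a form without poles.* The function $\Psi$ is homogeneous of degree zero, so it suffices to show that it has no pole along any hypersurface of $N$. Let $\tilde Y$ be the normalization of $N$ in the function field of $Y$, and put $\omega=\psi\,\pi^*dv$.

Over a general point of a hypersurface, each branch of $\tilde Y\to N$ has the local form $(\zeta,\xi)\mapsto(\zeta^m,\xi)$. If $\omega$ is holomorphic there, then so is $\zeta^{m-1}\psi$. Summation over the $m$th roots of unity then removes the polar terms of $\psi$. Thus we need only show that $\omega$ has no pole along any prime divisor $Z\subset\tilde Y$.

Choose a point $p\in Z$ at which $\tilde Y$ and $Z$ are smooth and the rational map $\tilde Y\to\mathcal D$ is regular. Let $D_0=\sum m_xx$ be its image.

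Call a divisor in $\mathcal D$ *dependent* if some jet along it does not come from $V_{\mathbb C}$. These divisors form a proper closed algebraic subset of $\mathcal D$. So only finitely many $Z$ are mapped into it, and we call those $Z$ *exceptional*. For the other $Z$ we choose $p$ so that $D_0$ is not dependent.

For fixed $v$, the value $\Psi(v)$ is continuous in $(D',D'')$. We may therefore assume that $D'$ and $D''$ are disjoint from the finitely many $D_0$ chosen for exceptional $Z$.

*Step 2: local coordinates.* At each $x$ in the support of $D_0$, choose a coordinate $t$ centered at $x$. By (7),
$$\omega=K_e(D',D)K_e(D,D'')\bigwedge_i\big(c_i\,dc_i\wedge df(z_i)\big).$$
This expression is unchanged if we rescale each $\gamma(z_i)$ and inversely rescale $c_i$. So we may use a nonvanishing holomorphic lift near each $x$. Factor $df=\alpha\beta\,dt$ near $x$, where $\alpha$ and $\beta$ have the local divisors $R-Q$ and $\bar R-Q$.

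For $D$ near $D_0$, let $t_i$ be the coordinates of its points. With $i$ running over the $m_x$ points near $x$, put
$$q_x(t)=\prod_i(t-t_i)=\sum_{j=0}^{m_x}q_{x,j}t^j,\qquad\mu_{x,j}=\sum_ic_it_i^j,\qquad H_x=\det[\mu_{x,j+l}]_{0\le j,l<m_x}.$$
Let $q$ and $\mu$ be the lists of all $q_{x,j}$ and $\mu_{x,j}$ with $j<m_x$. The list $q$ is a coordinate system on $\mathcal D$ at $D_0$. Let $\Delta$ be the product of the Vandermonde determinants of the clusters. Then
$$\prod_xH_x=\Delta^2\prod_ic_i,\qquad d\mu\wedge dq=\pm\Delta^2\bigwedge_i(dc_i\wedge dt_i).\tag{9}$$

Divide $\gamma(t)$ by $q_x(t)$ with remainder. The coefficients of the remainders, taken modulo $e$, are the columns of a holomorphic $2k\times k$ matrix $\Theta(q)$, and
$$v=\Theta(q)\mu.\tag{10}$$
The divisor $D$ is dependent exactly when $\operatorname{rank}\Theta<k$. Modulo $e$, the product $\bigwedge_i\gamma(z_i)$ is $\pm\Delta$ times the exterior product of the columns of $\Theta$.

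By (3) and (4), the functions $K_e(D',D)\prod\beta(z_i)$ and $K_e(D,D'')\prod\alpha(z_i)$ are holomorphic in the $t_i$ and symmetric in each cluster. Both factors in (5) are alternating, so these functions vanish to second order on the diagonals. They therefore equal $\Delta^2s'(q)$ and $\Delta^2s''(q)$, with $s'$ and $s''$ holomorphic. If $D_0$ is disjoint from $D'$ and $D''$, then (5) also shows that $s'$ and $s''$ lie in the ideal of maximal minors of $\Theta$. By (9),
$$\omega=\pm s's''\prod_xH_x\;d\mu\wedge dq.\tag{11}$$

*Step 3: absence of poles.* The functions $q$ and $v$ are holomorphic near $p$, and $\mu$ is meromorphic by (10). The moments satisfy
$$\sum_{j=0}^{m_x}q_{x,j}\,\mu_{x,j+l}=0\quad(l\ge0),\qquad q_{x,m_x}=1.\tag{12}$$
If $Z$ is not exceptional, then (10) shows that $\mu$ is holomorphic. By (11) and (12), so is $\omega$.

Now let $Z$ be exceptional, and let $T$ be the set of real points of $D_0$. Consider the $k$ quantities
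$$\mu_{x,1},\dots,\mu_{x,m_x}\quad(x\in T),\qquad\mu_{x,0},\dots,\mu_{x,m_x-1}\quad(x\notin T).\tag{13}$$
Let $w\in V_{\mathbb C}$ vanish on $T$. Divide $w(t)/t$ by $q_x$ for $x\in T$, and divide $w(t)$ by $q_x$ for $x\notin T$. This expresses $v(w)=\sum c_iw(z_i)$ as a combination of the quantities (13) with holomorphic coefficients. At $p$, the coefficient of $\mu_{x,j}$ is the $j$th Taylor coefficient of $w$ at $x$.

Since $m_x\le2m_x-1$, Lemma 6 lets us prescribe these $k$ Taylor coefficients freely. We obtain $k$ linear equations with holomorphic right sides whose matrix is the identity at $p$. So the quantities (13) are holomorphic near $p$.

By (12), $H_x$ is holomorphic for $x\notin T$. For $x\in T$, all $\mu_{x,j}$ with $j\ge1$ are holomorphic, and so is $q_{x,0}\mu_{x,0}$. The moment $\mu_{x,0}$ occurs in only one entry of the determinant $H_x$. Hence $q_{x,0}H_x$ is holomorphic.

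For each set $J$ of $k$ rows, (10) gives $\det\Theta_J\,d\mu\wedge dq=dv_J\wedge dq$. Since $s''$ lies in the ideal of these minors, (11) becomes
$$\omega=s'\sum_Jb_J\,dv_J\wedge\frac{dq}{\prod_{x\in T}q_{x,0}}$$
with holomorphic $b_J$. Each summand is a product of holomorphic forms and the forms $d\log q_{x,0}$. The polar parts of the latter along $Z=\{\zeta=0\}$ are multiples of $d\zeta/\zeta$. So the sum has at most a simple pole along $Z$. The factor $s'$ vanishes on $Z$, because all maximal minors of $\Theta$ do. Thus $\omega$ has no pole along $Z$, and $\Psi$ is constant.

*Step 4: the value of the constant.* Let $i\ne j$. The relation $\ell_i-\ell_j\in\mathbb Ce$ shows that the vectors $\gamma(z)$, for $z$ in the union of the supports of $D_i$ and $D_j$, are dependent modulo $e$. Every term of (4) for $K_e(D_i,D_j)$ contains $e$ and all these vectors as factors. So $K_e(D_i,D_j)=0$.

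It follows that (8) holds for a given $v$ when $D'$ is one of the divisors over $v$. Since $\Psi$ is constant, it then holds for this $D'$ and every $v\in N^\circ$. Such $D'$ are dense in $\mathcal D^\circ$, and (8) follows by continuity. □

*Proof of Theorem 5.* Let $e$ be ordinary, and choose a real $v\in N^\circ$. We claim that $D_j=\bar D_j$ for each $j$. Otherwise some $z\in D_j$ has $\bar z\notin D_j$. Lemma 6 then gives $w\in V_{\mathbb C}$ that vanishes at every point of $D_j+\bar D_j$ except $z$. So $\ell_j(w)\ne0=\bar\ell_j(w)$, although $\ell_j$ and $\bar\ell_j$ both represent $v$. This proves the claim.

Lemma 7 now gives $\varepsilon G_e(D_j)>0$, and (8) becomes
$$\varepsilon K_e(D',\bar D'')=\sum_{j=1}^r\frac{K_e(D',D_j)\,\overline{K_e(D'',D_j)}}{|G_e(D_j)|}.\tag{14}$$
This is a positive semidefinite kernel of rank at most $r$.

Apply (14) to a basis of $W^*$ consisting of ordinary points. By linearity in $y$, there are a finite column $\phi$ of linearly independent functions on $\mathcal D^\circ$ and a pencil $\Lambda$ such that
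$$\varepsilon K_y(D',\bar D'')=\phi(D'')^*\Lambda(y)\phi(D').$$
The values of $\phi$ span the column space. So (14) gives $\Lambda(e)\succcurlyeq0$ for every ordinary $e$, and hence on $\Omega$.

If $D=x_1+\dots+x_k\in\mathcal D^\circ$ consists of real points, then $\phi(D)^*\Lambda(y)\phi(D)=\varepsilon G_y(D)$. This linear form in $y$ vanishes at each $\gamma(x_i)$. It is nonzero for $D$ outside a proper algebraic subset. □

### 4.4 The order of the pencil

**Proposition 9.** *Suppose that the conditions of Theorem 4 hold. The least order of a Hermitian pencil describing $\mathcal M$ equals the least degree of a nonzero form $h$ vanishing on $\partial\mathcal M$. The pencil constructed above attains this order once its common kernel is removed.*

*Proof.* If a pencil without common kernel describes $\mathcal M$, its determinant is a nonzero form vanishing on $\partial\mathcal M$. This gives the lower bound.

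Fix $e\in\operatorname{int}\mathcal M$ whose restrictions are all ordinary. By (14), each block of our pencil has order at most its covering degree $r$. For $k_E=0$ we take $r=1$, $D=0$, and $G$ a generator of $U_E$.

For general $y\in U^*_{\mathbb C}$, a block gives $r$ numbers $\lambda_j(y)$ with $(y-\lambda_je)|_{U_E}=\ell_j$. The proof of (2) shows that they are roots of $h(y-\lambda e)$. It suffices to prove that these numbers, taken over all blocks, are distinct.

Suppose that two local branches, with data $(E,D)$ and $(E',D')$, coincide. Differentiating their defining equations gives
$$d\lambda=G_{dy}(D)/G_e(D)=G_{dy}(D')/G_e(D').$$
So $G(D)\in U_E$ and $G(D')\in U_{E'}$ are proportional. By Lemma 2, for general $D$ the function $G(D)$ vanishes at no endpoint outside $E$. The same holds for $D'$, and hence $E=E'$.

Now vary $y$ with $D$ fixed. Then $D'$ is also fixed, since its points are zeros of $G(D)$. So $D$ and $D'$ have the same span. If $D\neq D'$, every $w$ that vanishes on $D$ has $k_E+1\le2k_E$ zeros with dependent images. As $D$ varies, these $w$ fill an open set, contrary to Lemma 3. □

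## 5 Applications

### 5.1 Exponential systems

**Theorem 10.** *Let $n\geq2$ and $\lambda_0<\dots<\lambda_n$. The span of $e^{\lambda_0t},\dots,e^{\lambda_nt}$ on a compact interval has an SOS cone if and only if the $\lambda_i$ are in arithmetic progression.*

*Proof.* An arithmetic progression reduces to ordinary polynomials, so the condition is sufficient.

Conversely, assume that the cone is SOS, and normalize $\lambda_0=0$. By Theorem 4, $e^{\lambda_it}$ and $e^{\lambda_nt}$ satisfy a polynomial relation. Distinct exponentials are linearly independent, so $\lambda_i/\lambda_n$ is rational. After a change of variable, $U$ is spanned by monomials $x^{d_i}$ on $[a,b]\subset(0,\infty)$, where $0=d_0<\dots<d_n=d$ are integers with greatest common divisor one. Then $X_\emptyset$ is the $x$-sphere. Fix $c\in(a,b)$. We must show that $d\le n$.

Let $n$ be even. The function $x^d-c^d$ changes sign and has at least $d-2$ nonreal zeros. Nonreal zeros come in pairs, so Theorem 4 gives $d-2\le n-2$.

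Let $n$ be odd, and take $E=\{a\}$. An irreducible curve spanning $\mathbb P^n$, $n\ge3$, projects birationally from a general point of itself, by the trisecant lemma [2, Chapter III]. The dilations of $x$ act projectively on our curve, so it also projects birationally from $a$. Thus $X_E$ is again the $x$-sphere, and the polynomials in $U_E$ have no common zero other than $a$.

Choose $p\in\{d_1,\dots,d_{n-1}\}$, taking $p$ odd if $d$ is even. Take a nonzero combination of $1,x^p,x^d$ that vanishes at $a$ and $c$. By Descartes' rule its coefficients alternate in sign, both zeros are simple, and it has at most one further real zero. So it changes sign on $I$ and has at least $d-3$ nonreal zeros. Theorem 4 gives $d-3\le n-3$. □

### 5.2 New SOS cones

**Corollary 11.** *Let $X'$ be a connected compact Riemann surface with a conjugation, and let $I$ be a compact arc or a circle in $X'(\mathbb R)$. Let $L$ be a conjugation invariant divisor supported off $I$. Let $U$ be a space of real meromorphic functions, of dimension $n+1\ge3$. Suppose that for each nonzero $u\in U$ the divisor $\operatorname{div}u+L$ is effective, and at most $n$ of its points, counted with multiplicity, are nonreal or lie in $I$. Then $U$ is a Chebyshev system with an SOS cone.*

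*Proof.* The system is clearly Chebyshev and algebraic. Each $X_E$ is the image of $X'$ under a real holomorphic map. Nonreal zeros of $w\in U_E$ on $X_E$ lift to nonreal points of $\operatorname{div}w+L$ of at least the same multiplicity. If $w$ changes sign, it has at least $|E|+1$ zeros in $I$, and so fewer than $n-|E|$ nonreal zeros. Theorem 4 applies. □

**Example 1.** Let $\rho$ be a finite positive measure on $\mathbb R$ whose support is compact and has more than $g$ points. Let $J$ be the convex hull of the support, and put
$$U=\Big\{u\in\mathbb R[t]\;\Big|\;\deg u\le n+g,\ \int t^ju\,d\rho=0\text{ for }0\le j<g\Big\}.$$
This space has dimension $n+1$. Each nonzero $u\in U$ has at least $g$ zeros in $J$. Otherwise, multiplying $u$ by the linear factors at its sign changes in $J$ would produce a nonzero integral. So for $n\geq2$, $U$ has an SOS cone on every compact interval disjoint from $J$.

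If the support is infinite, $U$ is spanned by the orthogonal polynomials $p_g,\dots,p_{g+n}$. For instance, the Chebyshev polynomials give an SOS cone for
$$\cosh gs,\ \cosh(g+1)s,\ \dots,\ \cosh(g+n)s$$
on every compact subinterval of $(0,\infty)$.

Consecutive orthogonal polynomials are coprime, and the three-term recurrence recovers $t$ from their ratios. So $C_\emptyset$ has degree $n+g$, whereas ordinary polynomials give a curve of degree $n$. A linear isomorphism of cones preserves this degree. For $g\ge1$ these cones are therefore not isomorphic to the classical ones.

The choice $g=1$, $\rho=\delta_0+\delta_1$ gives the condition $u(0)+u(1)=0$. Its curve has a double point, so singular curves occur for every $n\ge2$. □

### 5.3 The topology of the curve

A connected real Riemann surface of genus $g$ is an *M-curve* if its real points form $g+1$ circles. Equivalently, it is the double of a planar domain. The next statement is related to the results of Mikhalkin and Orevkov [10] on smooth real space curves. Its proof uses the description of skew lines by Gluck and Warner [5].

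**Theorem 12.** *If $\mathcal P$ is an SOS cone and $E$ is admissible with $k_E\ge2$, then every component of $X_E$ is an M-curve.*

*Proof.* In Section 4 take $X_1=\dots=X_k$ to be the given component. Fix $e\in\Omega$ and distinct $z_3,\dots,z_k\in X_1\cap X^+$. Let $O$ be the rest of $X_1\cap X^+$. The quotient of $W^*$ by $e$ and the real and imaginary parts of $\gamma(z_3),\dots,\gamma(z_k)$ has dimension four. Give it an inner product and an orientation.

For $z\in O$, let $\xi(z)$ be the image of $\operatorname{Re}\gamma(z)\wedge\operatorname{Im}\gamma(z)$, scaled to length one. It is decomposable, so its self-dual and anti-self-dual parts $\xi_\pm(z)$ both have length $1/\sqrt2$. Therefore
$$2\,\xi(z)\wedge\xi(z')=|\xi_-(z)-\xi_-(z')|^2-|\xi_+(z)-\xi_+(z')|^2.$$
By (6) and the argument following it, the left side has a fixed nonzero sign for $z\ne z'$. So one of $\xi_+$ and $\xi_-$ is a continuous injection of $O$ into a two dimensional sphere. By invariance of domain, $X_1\cap X^+$ has genus zero, and $X_1$ is its double. □

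**Example 2.** Every M-curve occurs, through the linear systems studied in [9]. Let $I$ be one of its $g+1$ real circles, and let $n\ge2$ be even. Let $L$ consist of $n/2$ conjugate pairs and one point on each of the other circles. A real principal divisor has even degree on each circle. So for every nonzero real $u\in\mathcal L(L)$, the divisor $\operatorname{div}u+L$ meets each of the other $g$ circles, and at most $n$ of its points lie elsewhere.

With Riemann's inequality this shows that $\dim\mathcal L(L)=n+1$, and Corollary 11 applies. For $n>g$ the system embeds the curve. The case of genus one is treated in [9], and the case of large $n$ in [1]. □

## 6 Conclusion and Further research

For Chebyshev systems of at least three functions on a compact interval or a circle, the SOS property is decided by counting nonreal zeros. When it holds, the kernel (4) supplies a Hermitian description of the moment cone of least order.

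Two questions remain open here. The first is to parametrize, on a given M-curve, all linear systems that satisfy condition *iii* of Theorem 4. Example 1 shows that there are many even in genus zero. The second is to decide which of these systems keep the SOS property when the coefficients are matrices, as ordinary polynomials do.
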